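# The Least Gain of a Time-Invariant High-Gain Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astolfi and Marconi showed that a system of dimension $n$ in canonical observability form can be observed at rate $\ell$ with $2n-2$ states and a gain of order $\ell^2$. We determine how far this can be improved as $\ell\to\infty$, the gain being the Lipschitz constant of the observer's vector field. With a fixed number $N\ge n$ of states and a readout of unit gain, the least gain is $(1+o(1))\,\ell^{N/(N-n+1)}$. In particular, power 2 requires $2n-2$ states. If the dimension is free, and one linear part must serve all nonlinearities with a given Lipschitz bound, the least gain is $(1+o(1))\,\ell/\sin\frac{\pi}{4n-2}$. Any larger slope is obtained with $O(\log\ell)$ states, at the price of weaker peaking, disturbance and noise bounds. The lower bounds concern time-invariant observers that are differentiable at an equilibrium.

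**Index Terms.** Nonlinear observers, high-gain observers, fundamental limitations.

## I. Introduction

This note studies the size of the gains needed to estimate the state of

$$\dot x=Ax+B\varphi(x)+d(t),\qquad y=Cx+\nu(t).\tag{1}$$

Here $x\in\mathbb R^n$ with $n\ge2$, $Ax=(x_2,\dots,x_n,0)^T$, $B=(0,\dots,0,1)^T$ and $Cx=x_1$. The disturbance $d$ and the noise $\nu$ are bounded, and $\varphi$ is globally Lipschitz with constant $L>0$. If $\varphi$ is Lipschitz only on a set $\mathcal X$, one uses a Lipschitz extension, and our estimates hold while $x$ remains in $\mathcal X$.

For large $\ell$, a suitably tuned standard high-gain observer [2] guarantees

$$\|\hat x(t)-x(t)\|\le c\,\ell^{\beta}\Big(\ell^{n-1}e^{-\ell t}\|\tilde\xi(0)\|+\ell^{-1}\|\Gamma(\ell)d\|_\infty+\ell^{n-1}\|\nu\|_\infty\Big)\tag{2}$$

with $\beta=0$. In (2), $\Gamma(\ell)=\mathrm{diag}(\ell^{n-1},\dots,\ell,1)$ and $\tilde\xi$ is the error in the whole observer state. This observer has $n$ states and coefficients of order $\ell^n$. Astolfi and Marconi [1] obtained the same estimate with $2n-2$ states and coefficients of order $\ell^2$.

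Their design has been extended to more general canonical forms [3] and modified to prevent peaking [4], in both cases with power 2; see also [5]. The cascade observer of [6] uses multipliers of order $\ell$. These act in series, with no integrator between them, so their products appear in the map from the observer state to the estimate. Another line of work spends extra states on filtering the output injection [7]–[9]. Its main purpose is noise rejection, although [7] also addresses numerical implementation. We are not aware of a lower bound relating gain power to dimension in this literature.

We give such bounds, with observers that match them. Section II shows that the optimal power with $N$ states is $N/(N-n+1)$. The standard observer and that of [1] are thus two points on one optimal curve. Every power above 1 is available in a fixed dimension, and power 1 is not.

Section III shows that power 1 is reached with a number of states of order $\log\ell$, provided that some $\beta\in(0,1]$ is accepted in (2). We compute the best slope of the gain as a function of $\beta$. For designs whose linear part does not depend on $\varphi$, we also compute it with no restriction on peaking.

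All results are asymptotic in $\ell$. The lower bounds hold for time-invariant observers that are differentiable at an equilibrium, and the statements above assume a readout of bounded gain. Our observers use the filtered-injection architecture of [7]–[9]; the contribution there is the choice and scaling of the filter. The use of Jensen-type formulas to obtain limitations goes back to Bode (see [10]).

Norms are Euclidean or induced. The letter $c$ denotes positive constants that do not depend on $\ell$, on time, or on initial conditions and signals.

## II. Main Result

We consider arbitrary observers of the form

$$\dot\xi=f(\xi,y),\qquad \hat x=h(\xi,y),\qquad \xi\in\mathbb R^N,\tag{3}$$

where $f$ and $h$ may depend on $\varphi$ and $\ell$ in any way. We say that (3) has *gain* $g$ and *readout gain* $\mu=\mu_1+\mu_2$ if

$$\begin{aligned}\|f(\xi,y)-f(\xi',y')\|&\le g\,\big(\|\xi-\xi'\|+|y-y'|\big),\\ \|h(\xi,y)-h(\xi',y')\|&\le\mu_1\|\xi-\xi'\|+\mu_2|y-y'|.\end{aligned}$$

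The observers of [1] and [2] have $\mu=1$, since $\hat x$ is part of their state. The readout must be accounted for, because rescaling $\xi$ moves large coefficients from $f$ to $h$.

The following assumption is needed only for the lower bounds. Any equilibrium of (1) can be moved to the origin by translating $x_1$.

**Assumption 1.** *$\varphi(0)=0$, and $\varphi$ is differentiable at $0$, with derivative $\Phi$.*

We say that (3) has *rate* $\ell$, with *peaking constant* $M$, if there is a point $\xi^\circ$ with two properties. First, $f(\xi^\circ,0)=0$, and $f,h$ are differentiable at $(\xi^\circ,0)$. Second, for $d=0$, $\nu=0$ and $\xi(0)=\xi^\circ$,

$$\|\hat x(t)-x(t)\|\le Me^{-\ell t}\|x(0)\|\tag{4}$$

as long as $x$ has stayed in some fixed neighbourhood of the origin. This is a local requirement, much weaker than (2).

Let $F,G$ be the partial derivatives of $f$ at $(\xi^\circ,0)$, and let $H,D$ be those of the last component of $h$. Define

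$$W(s)=D+H(sI-F)^{-1}G,\qquad a(s)=\det(sI-A-B\Phi).$$

The roots of $a$ lie in $|s|<R:=L+2$. We write $\mathcal M_r(\rho)$ for the geometric mean of $|\rho|$ on the circle $|s|=r$. For a polynomial with leading coefficient $\rho_*$ and roots $s_i$, Jensen's formula gives

$$\mathcal M_r(\rho)=|\rho_*|\prod_i\max\{r,|s_i|\}.\tag{5}$$

All our lower bounds rest on the next lemma, which is proved in Appendix A.

**Lemma 1.** *Let Assumption 1 hold, and let (3) have rate $\ell>2R$. Then:*

1. *Neither $W$ nor $(W-s^{n-1})/a$ has a pole in $\mathrm{Re}\,s>-\ell$. In that half-plane, $|W(s)|\le M(|s|+L)/(\mathrm{Re}\,s+\ell)$.*
2. *$\max_{|s|=r}|W(s)|\ge2^{-n}r^{n-1}$ for $2R\le r<\ell$.*
3. *$g\ge\ell$, and $|W(s)|\le\mu|s|/(|s|-g)$ for $|s|>g$.*
4. *If $W=\rho/\chi$ in lowest terms, with $\chi(0)=1$, then $\mathcal M_g(\rho)\le\mu\,(g/\ell)^N$.*

We now describe the observer of dimension $N\ge n$. Let

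$$q=N-n,\qquad\gamma=\ell^{N/(q+1)},$$

and let $P(s)=s^N+k_1s^{N-1}+\dots+k_N$ be a real polynomial with all its roots in $\mathrm{Re}\,s<-1$. With $\eta_0=y-\hat x_1$, the observer is

$$\begin{aligned}\dot\eta_1&=\gamma\eta_0-\ell\sum_{j=1}^qk_j(\ell/\gamma)^{j-1}\eta_j,\\ \dot\eta_j&=\gamma\eta_{j-1},&&j=2,\dots,q,\\ \dot{\hat x}_i&=\hat x_{i+1}+k_{q+i}\,\gamma\,\ell^{i-n}\eta_q,&&i=1,\dots,n-1,\\ \dot{\hat x}_n&=\varphi(\hat x)+k_N\gamma\,\eta_q.\end{aligned}\tag{6}$$

For $q=0$ the first two lines are absent, and (6) is the standard observer. Its state error is $\tilde\xi=\mathrm{col}(\tilde x,\eta)$, where $\tilde x=\hat x-x$ and $\eta=(\eta_1,\dots,\eta_q)$.

**Proposition 1.** *Fix $N$ and $\epsilon\in(0,1)$. For all sufficiently large $\ell$ the following hold.*

*(a) Under Assumption 1, every observer (3) of dimension $N$ and rate $\ell$ satisfies*

$$\mu\,g^{N-n+1}\ge(1-\epsilon)\,\ell^N.\tag{7}$$

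*(b) If $N\ge n$, the observer (6) satisfies (2) with $\beta=0$ for all initial conditions, and it has $\mu=1$. For a suitable $P$, independent of $\ell$, it has gain $g\le(1+\epsilon)\,\ell^{N/(N-n+1)}$.*

**Proof.** (a) Suppose that (7) fails along a sequence of observers with $\ell\to\infty$. By Lemma 1(4),

$$\mathcal M_g(\rho)\le(1-\epsilon)\,g^{n-1}.\tag{8}$$

Write $\rho=\sum_{j\le N}\rho_js^j$. Viète's formulas and (5) give $|\rho_j|g^j\le2^N\mathcal M_g(\rho)$. Since $g\ge\ell$, it follows that $\rho_j\to0$ for every $j\ge n$.

The polynomial $\chi$ has at most $N$ roots, all of modulus at least $\ell$. Hence $\chi\to1$ coefficientwise. By Lemma 1(1), $a$ divides $\rho-s^{n-1}\chi$. Thus $\sum_{j<n}\rho_js^j$ is the remainder, on division by $a$, of

$$s^{n-1}\chi(s)-\sum_{j\ge n}\rho_js^j.$$

Taking the remainder is a fixed linear map, so $\rho\to s^{n-1}$ coefficientwise.

Consequently $\mathcal M_1(\rho)\to1$. By Rouché's theorem, $\rho$ eventually has $n-1$ roots in the unit disc. Formula (5) then gives $\mathcal M_g(\rho)\ge g^{n-1}\mathcal M_1(\rho)$, which contradicts (8).

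(b) Note that $(\gamma/\ell)^{q+1}=\ell^{n-1}$, and set

$$\varepsilon=\Gamma(\ell)\tilde x,\qquad\zeta_j=(\gamma/\ell)^{q+1-j}\eta_j,\quad j=0,\dots,q.$$

Then $\zeta_0=\ell^{n-1}\nu-\varepsilon_1$. With $K=(k_{q+1},\dots,k_N)^T$ and $\Delta\varphi=\varphi(\hat x)-\varphi(x)$, we obtain

$$\begin{gathered}\dot\zeta_1=\ell\Big(\zeta_0-\sum_{j=1}^qk_j\zeta_j\Big),\qquad\dot\zeta_j=\ell\zeta_{j-1}\quad(2\le j\le q),\\ \dot\varepsilon=\ell(A\varepsilon+K\zeta_q)+B\Delta\varphi-\Gamma(\ell)d.\end{gathered}$$

The vector $w=\mathrm{col}(\varepsilon,\zeta_1,\dots,\zeta_q)$ therefore obeys $\dot w=\ell\mathsf Aw+v$, where

$$\|v\|\le L\|w\|+\|\Gamma(\ell)d\|+c\,\ell^n|\nu|.$$

The matrix $\mathsf A$ does not depend on $\ell$, and its characteristic polynomial is

$$s^n(s^q+k_1s^{q-1}+\dots+k_q)+\sum_{i=1}^nk_{q+i}s^{n-i}=P(s).$$

Hence $\|e^{\mathsf At}\|\le ce^{-\lambda t}$ for some $\lambda>1$. Once $\lambda\ell-cL\ge\ell$, variation of constants and Gronwall's inequality give

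$$\|w(t)\|\le c\big(e^{-\ell t}\|w(0)\|+\ell^{-1}\|\Gamma(\ell)d\|_\infty+\ell^{n-1}\|\nu\|_\infty\big).$$

Since $\|\tilde\xi\|\le\|w\|\le\ell^{n-1}\|\tilde\xi\|$, estimate (2) follows with $\beta=0$.

In the state matrix of (6), the entries of order $\gamma$ are those on the path $\hat x_1\to\eta_1\to\dots\to\eta_q\to\hat x_n$. They occupy distinct rows and columns, and their moduli are $\gamma$ or $k_N\gamma$, with $k_N>1$. All other entries are $o(\gamma)$. The input $y$ enters through the same coefficients as $-\hat x_1$. The gain is therefore $(k_N+o(1))\gamma$, and it suffices to take $P=(s+1+\delta)^N$ with $\delta>0$ small. ◁

For bounded readout gain and $1<p\le n$, Proposition 1 shows that the least dimension compatible with $g=O(\ell^p)$ is

$$N=\Big\lceil\frac{p\,(n-1)}{p-1}\Big\rceil .$$

At $p=2$ this equals $2n-2$. The dimension in [1] thus cannot be reduced within the class (3), even for a single known plant and with arbitrary peaking.

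## III. About the Least Gain When the Dimension Is Free

We now let $N$ grow with $\ell$ and look for gains $g\le\kappa\ell$. The threshold for $\kappa$ will be

$$\kappa^\star(\beta)=\sec\frac{\pi(n-1)}{2(n-1)+\beta},\qquad\beta>0.\tag{9}$$

Its origin is geometric. The poles of $W$ must lie inside a disc, whose radius is the gain, and to the left of a chord, whose position is set by the rate.

For $0<\lambda<\kappa_0$, let $\alpha=\arccos(\lambda/\kappa_0)$ and

$$\Omega=\{|z|<\kappa_0,\ \mathrm{Re}\,z>-\lambda\},\qquad S=\{|z|<\kappa_0,\ \mathrm{Re}\,z<-\lambda\}.$$

The Möbius map

$$m(z)=e^{-\mathrm i\alpha}\,\frac{z+\kappa_0e^{\mathrm i\alpha}}{z+\kappa_0e^{-\mathrm i\alpha}}\tag{10}$$

takes the disc $|z|<\kappa_0$ onto the upper half-plane. It sends the arc of $\partial\Omega$ to the positive real axis, the chord $\mathrm{Re}\,z=-\lambda$ to the ray of argument $\pi-\alpha$, and the origin to $e^{\mathrm i\alpha}$. From (9),

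$$\frac{\kappa_0}{\lambda}>\kappa^\star(\beta)\iff\frac{\pi-\alpha}{\alpha}<1+\frac{\beta}{n-1},\tag{11}$$

and the same holds with both inequalities reversed. The next lemma is proved constructively in Appendix B.

**Lemma 2.** *For each $\theta>(\pi-\alpha)/\alpha$ there is a nonconstant finite Blaschke product*

$$b(z)=\prod_j\frac{\kappa_0(z-z_j)}{\kappa_0^2-\bar z_jz},\qquad z_j\in S,$$

*with real coefficients, such that $|b(z)|\ge|b(0)|^\theta$ on $\partial S$.*

Recall that $0<|b(0)|<1$, that $|b|=1$ on $|z|=\kappa_0$, and that $|b|\ge1$ outside this circle.

To build the observer, fix $\beta\in(0,1]$ and $\kappa>\kappa^\star(\beta)$. Choose

$$1<\lambda<\lambda_0<\kappa_0<\kappa\qquad\text{with}\qquad\kappa_0/\lambda>\kappa^\star(\beta).$$

By (11), Lemma 2 applies with $\theta=1+\beta_0/(n-1)$ for some $\beta_0\in(0,\beta)$. In this section we put $\gamma=\kappa_0\ell$. Let $k$ be the least integer such that

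$$|b(0)|^k\le\tfrac12\big(\lambda_0^{-1}-\kappa_0^{-1}\big)^n\,\ell^{1-n}.$$

Then $k$ is of order $\log\ell$, and $|b(0)|^k$ is of order $\ell^{1-n}$. Define

$$\Lambda(s)=\Big(1+\frac{s}{\lambda_0\ell}\Big)^{-n}\Big(\frac{b(0)}{b(s/\ell)}\Big)^k=\frac{\mathsf n(s)}{\mathsf p(s)}.$$

The polynomials $\mathsf p$ and $\mathsf n$ are coprime, of degrees $N=n+k\deg b$ and $N-n$. The roots of $\mathsf p$ lie inside the contour $\Sigma=\ell\,\partial S$. The choice of $k$ and Lemma 2 give

$$|s^n\Lambda(s)|\le\ell/2\ \text{ for }|s|\ge\gamma,\qquad|\Lambda(s)|\le c\,\ell^{\beta_0}\ \text{ on }\Sigma.\tag{12}$$

Expand $1/\Lambda(s)=\sum_j\tau_js^j$ at the origin, and let $T_j(s)=\sum_{i\le j}\tau_is^i$. Then $\tau_0=1$. Differentiating the $k$-th power shows that $|\tau_j|\le c\,(k/\ell)^j$ for $j<n$. Hence, for $|s|\ge\gamma$ and large $\ell$,

$$|T_{n-1}(s)\Lambda(s)|\le c\,(k/\ell)^{n-1}\le\tfrac12.\tag{13}$$

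The injection filter is

$$Q=\frac{s^n\Lambda}{1-T_{n-1}\Lambda}=\frac{\mathsf n}{\mathsf d},\qquad\mathsf d=\frac{\mathsf p-T_{n-1}\mathsf n}{s^n}.$$

Here $\mathsf d$ is a polynomial of degree $N-n$, coprime with $\mathsf n$. By (12) and (13), $|Q|\le\ell<\gamma$ for $|s|\ge\gamma$.

We use the discrete-time bounded-real lemma [11] in the following form. A real proper rational function whose supremum modulus on $|z|\ge1$ is less than one has a real minimal realisation whose system matrix has norm at most one. Let $(A_f,B_f,C_f,D_f)$ be such a realisation of $Q(\gamma z)/\gamma$. With $\tau=(\tau_{n-1},\dots,\tau_0)^T$, the observer is

$$\dot{\hat x}=A\hat x+B\varphi(\hat x)+\tau u,\qquad\begin{pmatrix}\dot\eta\\u\end{pmatrix}=\gamma\begin{pmatrix}A_f&B_f\\C_f&D_f\end{pmatrix}\begin{pmatrix}\eta\\y-C\hat x\end{pmatrix}.\tag{14}$$

Its state error is again $\tilde\xi=\mathrm{col}(\tilde x,\eta)$.

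**Proposition 2.** *Fix positive numbers $\beta$, $\kappa$ and $\bar c$. For all sufficiently large $\ell$ the following hold.*

*(a) Under Assumption 1, if $\kappa<\kappa^\star(\beta)$, no observer (3) of any dimension has rate $\ell$ with $g\le\kappa\ell$, $\mu\le\bar c$ and $M\le\bar c\,\ell^{n-1+\beta}$.*

*(b) If $\beta\le1$ and $\kappa>\kappa^\star(\beta)$, the observer (14) satisfies (2) for all initial conditions. It has $g\le\kappa\ell$, $\mu=1$ and $N=O(\log\ell)$.*

*(c) Under Assumption 1, every observer (3) of rate $\ell$ satisfies $\mu\,(4g/\ell)^N\ge2^{1-2n}\ell^{n-1}$. Hence $g\le\kappa\ell$ and $\mu\le\bar c$ require $N$ to be at least of order $\log\ell$.*

**Proof.** (a) For this part choose $\lambda\in(0,1)$ and $\kappa_0>\max\{\kappa,1\}$ with $\kappa_0/\lambda<\kappa^\star(\beta)$. Suppose that such an observer exists. By Lemma 1(1) and 1(3), $W(\ell z)$ is holomorphic on $\overline\Omega$ and

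$$|W(\ell z)|\le c\ \text{ on the arc of }\partial\Omega,\qquad|W(\ell z)|\le c\,\ell^{n-1+\beta}\ \text{ on the chord}.\tag{15}$$

The constant $c$ does not depend on the observer or on its dimension.

The function $\omega(z)=\arg m(z)/(\pi-\alpha)$ is bounded and harmonic in $\Omega$. It equals $0$ on the arc and $1$ on the chord. The maximum principle for $\log|W|$, that is, the two-constants theorem [12], gives

$$|W(\ell z)|\le c\,\ell^{(n-1+\beta)\omega(z)},\qquad z\in\Omega.$$

We have $\omega(0)=\alpha/(\pi-\alpha)$, so the reversed form of (11) yields $(n-1+\beta)\omega(0)<n-1$. By continuity, for a small fixed $\delta>0$,

$$\max_{|s|=\delta\ell}|W(s)|=o(\ell^{n-1}).$$

This contradicts Lemma 1(2) for large $\ell$.

(b) The gain of (14) is at most $\|\tau\|\gamma+1+L$. Since $\|\tau\|\to1$, this is eventually below $\kappa\ell$. It remains to prove (2).

The error obeys $\dot{\tilde x}=A\tilde x+\tau u+v$, with $v=B\Delta\varphi-d$. We regard $v$ and $\nu$ as inputs of a linear system. In the Laplace domain,

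$$\begin{aligned}\tilde x_i&=\sum_{j\ge i}s^{i-j-1}\big(v_j+\tilde x_j(0)\big)+s^{i-n-1}T_{n-i}\,u,\\ u&=Q\,\big(\nu-\tilde x_1+V\eta(0)\big),\end{aligned}$$

where $V=Q^{-1}\gamma C_f(sI-\gamma A_f)^{-1}$. Since $Q/(1+s^{-n}T_{n-1}Q)=s^n\Lambda$, eliminating $u$ gives

$$\tilde x_i=\sum_{j=1}^ns^{i-j-1}\big(\mathbf 1_{j\ge i}-T_{n-i}\Lambda\big)\big(v_j+\tilde x_j(0)\big)+s^{i-1}T_{n-i}\Lambda\,\big(\nu+V\eta(0)\big).\tag{16}$$

We first bound $V$. The polynomial $\mathsf d$ is proportional to $\det(sI-\gamma A_f)$, so $\mathsf nV$ is a polynomial vector. The roots of $\mathsf n$ are the points $\ell\kappa_0^2/\bar z_j$. Therefore $V$ is holomorphic on $|s|\le\gamma(1+1/k)$ for large $\ell$.

On the boundary of this disc,

$$\|\gamma C_f(sI-\gamma A_f)^{-1}\|\le k,\qquad|b(s/\ell)|^k\le(1+c/k)^k\le e^c.$$

The second bound, the order of $|b(0)|^k$ and (13) give $|Q|\ge\ell/c$ there. By the maximum principle, $\|V\|\le ck/\ell$ on the whole disc, and in particular on $\Sigma$.

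The transfer functions in (16) are strictly proper. They have no pole at the origin, because $1-T_{n-i}\Lambda=O(s^{n-i+1})$. Their poles are therefore roots of $\mathsf p$, and their inverse Laplace transforms are the integrals $\frac1{2\pi\mathrm i}\oint_\Sigma e^{st}(\cdot)\,ds$.

The contour $\Sigma$ has length $O(\ell)$. On it we have

$$\ell\le|s|\le\gamma,\qquad\mathrm{Re}\,s\le-\lambda\ell,\qquad|T_{n-i}|\le ck^{n-1}.$$

Fix $\beta_1\in(\beta_0,\beta)$, so that $k^n\ell^{\beta_0}\le c\,\ell^{\beta_1}$. By (12), the kernels from $v_j$, $\nu$ and $\eta(0)$ to $\tilde x_i$ are bounded by $c\,\ell^{\beta_1}e^{-\lambda\ell t}$ times $\ell^{i-j}$, $\ell^i$ and $\ell^{i-1}$, respectively. Since $\Delta\varphi$ enters only $v_n$,

$$\|\tilde x(t)\|\le c\,\ell^{\beta_1}\Big(\ell^{n-1}e^{-\lambda\ell t}\|\tilde\xi(0)\|+\int_0^te^{-\lambda\ell(t-t')}\big(L\|\tilde x\|+\|\Gamma(\ell)d\|+\ell^n|\nu|\big)\,dt'\Big).$$

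Gronwall's inequality removes the term $L\|\tilde x\|$ and replaces the rate $\lambda\ell$ by $\lambda\ell-cL\ell^{\beta_1}$. Because $\beta_1<1<\lambda$, the new rate is eventually at least $\ell$. This proves (2).

(c) On $|s|=\ell/2$ we have $|\rho|\le2^N\mathcal M_g(\rho)$ by (5), and $|\chi|\ge2^{-N}$. The claim follows from Lemma 1(2) and 1(4). ◁

Since $\kappa^\star(\beta)\to\infty$ as $\beta\to0$, the original estimate with $\beta=0$ is incompatible with a gain $O(\ell)$ in this class, whatever the dimension.

In the other direction, one may hope to lower the slope by accepting $\beta>1$. We show that this fails for the usual high-gain structure

$$\dot\xi=F\xi+Gy+J\varphi(\hat x),\qquad\hat x=\bar H\xi,\tag{17}$$

in which the four matrices may depend on $\ell$ and $L$, but not otherwise on $\varphi$. The observers of [1] and [2] have this form, apart from the saturation of $\varphi$, and so do (6) and (14). Note that

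$$\kappa^\star(1)=1\Big/\sin\frac{\pi}{4n-2}.$$

**Proposition 3.** *Fix positive numbers $L$, $\kappa$ and $\bar c$. For all sufficiently large $\ell$ the following hold.*

*(a) If $\kappa<\kappa^\star(1)$, no observer (17) with $\|F\|,\|G\|\le\kappa\ell$ and $\|\bar H\|\le\bar c$ has rate $\ell$ for all the plants $\varphi(x)=\phi x_n$, $\phi\in[-L,L]$. The dimension, the vector $J$ and the peaking constants are unrestricted.*

*(b) If $\kappa>\kappa^\star(1)$, there is an observer (17), with $O(\log\ell)$ states and $\mu=1$, that has gain at most $\kappa\ell$ and satisfies (2) with $\beta=1$ for every $L$-Lipschitz $\varphi$.*

**Proof.** Part (b) follows from Proposition 2(b), whose construction and estimates use only the constant $L$.

For (a), suppose that such an observer exists. Let $H$ be the last row of $\bar H$, and put

$$W=H(sI-F)^{-1}G,\qquad Z=H(sI-F)^{-1}J.$$

For the plant with parameter $\phi$, we have $a(s)=s^{n-1}(s-\phi)$. The corresponding transfer function $W_\phi$ of Lemma 1 satisfies

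$$W_\phi(s)\,\big(1-\phi Z(s)\big)=W(s).\tag{18}$$

By Lemma 1(1), $W_\phi(\phi)=\phi^{n-1}$. Set $s=\phi$ in (18) and let $\phi$ vary. This gives an identity of rational functions,

$$W(s)=s^{n-1}\big(1-sZ(s)\big).\tag{19}$$

Lemma 1(1), applied with $\phi=0$, now shows that $Z$ is holomorphic in $\mathrm{Re}\,s>-\ell$.

In this half-plane $Z$ takes no real value of modulus greater than $1/L$. Suppose it did. As $Z$ vanishes at infinity, it would be nonconstant. By the open mapping theorem it would then take the value $1/\phi$ for infinitely many $\phi\in[-L,L]$. Each $W_\phi$ is holomorphic in the half-plane, so (18) would give infinitely many zeros of $W$. This is impossible, since $W$ is rational and nonzero by Lemma 1(2).

It follows that the principal square root

$$\Theta(z)=\sqrt{1-\big(LZ(\ell z)/2\big)^2}$$

is holomorphic, with positive real part, on $\mathrm{Re}\,z>-1$. Lemma 1(3) and (19) give $|Z(2\kappa\ell)|\le c/\ell$, so $|\Theta(2\kappa)|\le c$. By the Schwarz lemma, holomorphic functions with positive real part that are uniformly bounded at one point are uniformly bounded on each compact set.

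Take $\Omega$ as in the proof of Proposition 2(a), with $\beta=1$. We obtain $|Z(\ell z)|\le c$ on $\overline\Omega$, and then $|W(\ell z)|\le c\,\ell^n$ there by (19). Together with Lemma 1(3), this is (15) with $\beta=1$, and the same contradiction follows. ◁

## IV. Example: Observers for a Fifth-Order System

Let $n=5$, as in the Van der Pol example of [1]. Table 1 lists the optimal powers given by Proposition 1. A single extra state lowers the power from 5 to 3. When the dimension is free, the threshold slope in Proposition 3 is $1/\sin10^\circ\approx5.76$.

| Dimension $N$ | 5 | 6 | 7 | 8 | 12 | 20 |
|---|---|---|---|---|---|---|
| Least gain power | 5 | 3 | 7/3 | 2 | 3/2 | 5/4 |

*Table 1: Least gain power for $n=5$ and bounded readout gain.*

The eight-state design in [1] places the eigenvalues of its linear part at

$$-10,\ -20,\ -20,\ -30,\ -30,\ -40,\ -40,\ -50,$$

and its largest coefficient is $3000$. To assign the same spectrum with the structure (6), take for $\ell$ the geometric mean of these moduli. Let $P$ have as roots these eigenvalues divided by $\ell$. Then $k_8=1$ and $\gamma\approx733$. To three significant digits, the observer is

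$$\begin{gathered}\dot\eta_1=733\,(y-\hat x_1)-240\,\eta_1-33.6\,\eta_2-2.62\,\eta_3,\qquad\dot\eta_2=733\,\eta_1,\qquad\dot\eta_3=733\,\eta_2,\\ \dot{\hat x}=A\hat x+B\varphi(\hat x)+(0.124,\ 2.66,\ 34.6,\ 247,\ 733)^T\eta_3.\end{gathered}$$

The largest coefficient is reduced by a factor of about four. This comparison concerns coefficient sizes only.

## V. Conclusions

For time-invariant observers that are differentiable at an equilibrium and have unit readout gain, the least gain with $N\ge n$ states is asymptotic to $\ell^{N/(N-n+1)}$. The observer of [1] therefore has the least dimension for its power and the least power for its dimension. A gain linear in $\ell$ requires a logarithmic number of states and some additional peaking. For the structure (17), the infimum of the achievable slopes is $1/\sin\frac{\pi}{4n-2}$.

We have not estimated how large $\ell$ must be in Section III, nor found the best constant in front of $\log\ell$. The lower bounds do not cover time-varying, hybrid or nondifferentiable observers, and we have treated only a single output.

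## Appendix

### A. Proof of Lemma 1

Take $x(0)=\epsilon x_0$ in (4), divide by $\epsilon$, and let $\epsilon\to0^+$. The vector fields are Lipschitz and are differentiable at the equilibrium. By Gronwall's inequality, the rescaled deviations converge on bounded time intervals to the solution of the linearised system. That solution therefore satisfies (4) for all $x_0$ and all $t\ge0$.

The last component of its estimation error has Laplace transform $E(s)x_0$, where

$$E(s)(sI-A-B\Phi)=W(s)C-B^T.\tag{20}$$

Hence $E$ is holomorphic in $\mathrm{Re}\,s>-\ell$, with $\|E(s)\|\le M/(\mathrm{Re}\,s+\ell)$.

*Item 1.* Multiply (20) on the right by $C^T$, and then by $(1,s,\dots,s^{n-1})^T$. This gives

$$W=E\,(sC^T-B\Phi_1),\qquad W-s^{n-1}=a\,EB,$$

and the claims follow.

*Item 2.* By item 1, on the circle $|s|=r$,

$$\frac1{2\pi\mathrm i}\oint\frac{W}{a}\,ds=\frac1{2\pi\mathrm i}\oint\frac{s^{n-1}}{a}\,ds=1.$$

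The claim follows because $|a|\ge(r/2)^n$ on this circle.

*Item 3.* We have $\|F\|,\|G\|\le g$ and $\|H\|+|D|\le\mu$, which give the bound on $W$. The function $W$ is not constant, because $a$ cannot divide a polynomial of degree $n-1$. Being proper, it has a pole. Every pole satisfies $\ell\le|s|\le g$, so $g\ge\ell$.

*Item 4.* The location of the poles and (5) give $\mathcal M_g(\chi)\le(g/\ell)^N$. It thus suffices to show that $\mathcal M_g(W)\le|D|+\|H\|$.

For any complex $D\ne0$,

$$W(s)=D\,\frac{\det(sI-F+GH/D)}{\det(sI-F)}.$$

The largest singular value of $F-GH/D$ is at most $g(1+\|H\|/|D|)$. The others are at most $g$, because the perturbation has rank at most one. Weyl's inequality [13] states that the product of the moduli of any $j$ eigenvalues is at most the product of the $j$ largest singular values.

Apply this to the eigenvalues of modulus greater than $g$. By (5), the determinant in the numerator has geometric mean at most $g^N(1+\|H\|/|D|)$. The denominator has geometric mean $g^N$. This proves the bound for $D\neq0$.

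For $D=0$, integrate over $|s|=g$ the inequality

$$\log|W(s)|\le\frac1{2\pi}\int_0^{2\pi}\log|W(s)+\epsilon e^{\mathrm i\psi}|\,d\psi.$$

The previous case gives $\mathcal M_g(W)\le\epsilon+\|H\|$ for every $\epsilon>0$. ◁

### B. Procedure to place the zeros in Lemma 2

We place the zeros in geometric progression in the coordinate (10), a device familiar from Newman's rational approximation of $|x|$ [14]. Fix $\vartheta\in(\pi-\alpha,\pi)$ and set

$$z_j=m^{-1}\big(e^{j\delta+\mathrm i\vartheta}\big),\qquad|j|\le j_0.$$

These points lie in $S$. Since $m(\bar z)=1/\overline{m(z)}$, we have $z_{-j}=\bar z_j$, so $b$ has real coefficients.

Write $m(z)=e^{\sigma+\mathrm i\psi}$. By Möbius invariance, the $j$-th factor of $b$ has modulus $|m(z)-m(z_j)|/|m(z)-\overline{m(z_j)}|$. Hence

$$-\log|b(z)|=\sum_{|j|\le j_0}\mathcal G_\psi(\sigma-j\delta),\qquad\mathcal G_\psi(\sigma)=\frac12\log\frac{\cosh\sigma-\cos(\vartheta+\psi)}{\cosh\sigma-\cos(\vartheta-\psi)}.$$

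For $0<\psi<\vartheta$, the function $\mathcal G_\psi$ is positive, bounded, even and decreasing in $|\sigma|$. It has the expansion

$$\mathcal G_\psi(\sigma)=\sum_{r\ge1}\frac{e^{-r|\sigma|}}{r}\big(\cos r(\vartheta-\psi)-\cos r(\vartheta+\psi)\big).$$

Integrating term by term, and using $\sum_{r\ge1}r^{-2}\cos rt=\pi^2/6-\pi t/2+t^2/4$ on $[0,2\pi]$, we find

$$\int_{\mathbb R}\mathcal G_\psi(\sigma)\,d\sigma=2\psi(\pi-\vartheta).$$

By monotonicity on each half-line, the sum $\delta\sum_{j\in\mathbb Z}\mathcal G_\psi(\sigma-j\delta)$ differs from this integral by at most $2\delta\,\mathcal G_\psi(0)$, uniformly in $\sigma$.

The chord corresponds to $\psi=\pi-\alpha$, and the origin to $(\sigma,\psi)=(0,\alpha)$. Given $\epsilon>0$, choose first $\delta$ small and then $j_0$ large. We obtain

$$\begin{aligned}-\delta\log|b(z)|&\le2(\pi-\alpha)(\pi-\vartheta)+\epsilon\quad\text{on the chord},\\ -\delta\log|b(0)|&\ge2\alpha(\pi-\vartheta)-\epsilon.\end{aligned}$$

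For small $\epsilon$, the ratio of the right-hand sides is below $\theta$. Thus $|b|\ge|b(0)|^\theta$ on the chord. On the rest of $\partial S$ we have $|b|=1$. ◁

## References

[1] D. Astolfi and L. Marconi, "A high-gain nonlinear observer with limited gain power," *IEEE Trans. Automatic Control*, vol. 60, 2015. arXiv:1501.04330.

[2] H. K. Khalil and L. Praly, "High-gain observers in nonlinear feedback control," *Int. J. Robust and Nonlinear Control*, vol. 24, pp. 993–1015, 2014.

[3] L. Wang, D. Astolfi, L. Marconi and H. Su, "High-gain observers with limited gain power for systems with observability canonical form," *Automatica*, vol. 75, 2017.

[4] D. Astolfi, L. Marconi, L. Praly and A. R. Teel, "Low-power peaking-free high-gain observers," *Automatica*, vol. 98, pp. 169–179, 2018.

[5] A. R. Teel, "Further variants of the Astolfi/Marconi high-gain observer," *American Control Conference*, 2016.

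[6] H. K. Khalil, "Cascade high-gain observers in output feedback control," *Automatica*, vol. 80, 2017.

[7] D. Astolfi, M. Jungers and L. Zaccarian, "Output injection filtering redesign in high-gain observers," *European Control Conference*, 2018.

[8] D. Astolfi, L. Zaccarian and M. Jungers, "On the use of low-pass filters in high-gain observers," *Systems & Control Letters*, vol. 148, 104856, 2021.

[9] C. Tréangle, M. Farza and M. M'Saad, "Filtered high gain observer for a class of uncertain nonlinear systems with sampled outputs," *Automatica*, vol. 101, 2019.

[10] M. M. Seron, J. H. Braslavsky and G. C. Goodwin, *Fundamental Limitations in Filtering and Control*, Springer, 1997.

[11] P. P. Vaidyanathan, "The discrete-time bounded-real lemma in digital filtering," *IEEE Trans. Circuits and Systems*, vol. 32, 1985.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

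[13] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[14] D. J. Newman, "Rational approximation to $|x|$," *Michigan Mathematical Journal*, vol. 11, 1964.
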